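# A short convergence proof for two three-term conjugate descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arman, Xu, Bayat and Long proved that their conjugate gradient methods NTTCD and MNTTCD satisfy $\liminf\|g_k\|=0$ under the strong Wolfe line search, when the level set is bounded and the gradient is Lipschitz continuous on it. We give one short, self-contained proof for both methods. It consists of a sign check, the Pythagorean theorem and one chain of inequalities. It needs only the standard Wolfe conditions and an objective that is bounded below and has a Lipschitz gradient on the level set. A supplementary argument replaces Lipschitz continuity by uniform continuity, and so covers every continuously differentiable objective with a bounded level set.

**Keywords.** Conjugate descent method, three-term direction, global convergence, Wolfe conditions

## 1 Introduction

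We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

for a continuously differentiable $f$ with gradient $g$. A conjugate gradient method moves from a point $x_0$ by

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1.2}$$

Write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. The classical directions are $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The Fletcher–Reeves (FR) [6], conjugate descent (CD) [5] and Dai–Yuan (DY) [4] methods take

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}, \tag{1.3}$$

with the Euclidean norm. For constants $0<c_1<c_2<1$, a step satisfies the standard Wolfe conditions [13] if

$$f(x_{k+1})-f(x_k)\le c_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge c_2g_k^Td_k. \tag{1.4}$$

The strong Wolfe conditions also require $g_{k+1}^Td_k\le -c_2g_k^Td_k$.

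Three-term directions go back to Beale [2]. They have since been used to secure descent whatever the line search; see [9, 10, 14]. Arman et al. [1] built two such methods on CD, called NTTCD and MNTTCD. Their main result [1, Theorems 3.1 and 3.2] is that, with strong Wolfe steps, a bounded level set and a Lipschitz gradient, both methods satisfy

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

Their proof uses four lemmas, one of them quoted from Zoutendijk [15], and then estimates the expansion of $\|d_k\|^2$ in three separate cases.

The shortest earlier argument known to us is that of Dai and Yuan [4]. Zhang, Zhou and Li [14] used a version of it for their modified FR method, which coincides with NTTCD. It squares the recurrence for the directions, rescales, completes a square, and derives a contradiction with Zoutendijk's condition. The recent general theorem of Lucambio Pérez and Prudente [8, Theorem 4.3], for two-term directions in vector optimization, also expands $\|d_k\|^2$ and appeals to that condition.

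Our proof removes this algebra. We split $d_k$ into its components along $g_k$ and orthogonal to $g_k$. The third term then disappears from the estimate, and both methods are handled at once, with no expansion, no cases and no quoted lemma. The outline remains that of [4, 15], namely a growth bound followed by the harmonic series, and Lemma 3.2 below is the inequality of [4]. The saving over [4, 14] lies in how that inequality is obtained. Orthogonal splitting is classical for FR with exact line searches [12, 15], and it is used to design descent directions in [3, 10].

Section 2 recalls the algorithms. Section 3 contains the whole of the short proof. Section 4 is a supplement that removes the Lipschitz assumption, and Section 5 concludes.

## 2 Motivation and the algorithms

Both methods of [1] set $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-g_k+\beta_k^{CD}d_{k-1}+t_k\theta_kg_k,\qquad \theta_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}. \tag{2.1}$$

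NTTCD has $t_k=1$. MNTTCD has

$$t_k=\begin{cases}\max\Big\{1,\min\Big\{\eta_1,\dfrac{g_k^Td_{k-1}}{\max\{\zeta_1,\|y_{k-1}\|\|d_{k-1}\|\}}\Big\}\Big\}, & g_k^Td_{k-1}>0,\\[3mm] \max\Big\{\eta_2,\dfrac{g_k^Td_{k-1}}{\max\{\zeta_2,\|y_{k-1}\|\|d_{k-1}\|\}}\Big\}, & g_k^Td_{k-1}\le0,\end{cases}$$

with constants $\eta_2<0<\eta_1$ and $\zeta_1,\zeta_2>0$. The first branch is at least $1$ and the second is at most $0$. Hence both methods satisfy

$$(t_k-1)\,g_k^Td_{k-1}\ge0. \tag{2.2}$$

This is the only property of $t_k$ that we use, so the following scheme covers both.

**Algorithm 1.** Choose $x_0$ and $0<c_1<c_2<1$, and put $d_0=-g_0$. For $k=0,1,\dots$:

- *Step 1.* Stop if $g_k=0$.
- *Step 2.* If $k\ge1$, form $d_k$ from (2.1) with any $t_k$ satisfying (2.2).
- *Step 3.* Move to $x_{k+1}$ by (1.2), with any $\alpha_k$ satisfying (1.4).

As usual, we analyze runs that do not stop, so $g_k\neq0$ for all $k$.

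## 3 Convergence analysis

Let $\mathcal L=\{x: f(x)\le f(x_0)\}$.

**Assumption 3.1.** $f_*:=\inf_{\mathcal L}f>-\infty$.

**Assumption 3.2.** For some $L>0$, $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal L$.

A bounded level set is compact, so these follow from the standing assumptions of [1]. The Lipschitz neighborhood is printed there as $\Omega\subseteq\mathcal L$, which we read as $\Omega\supseteq\mathcal L$. Theorem 4.1 gives (1.5) under either reading.

**Lemma 3.1.** *In Algorithm 1, $D_k:=-g_k^Td_k\ge\|g_k\|^2$ for every $k$.*

*Proof.* Equality holds for $k=0$. If $D_{k-1}>0$, then $\beta_k^{CD}>0$, and (2.1) and (2.2) give

$$D_k=\|g_k\|^2+\beta_k^{CD}(t_k-1)\,g_k^Td_{k-1}\ge\|g_k\|^2. \qquad\square$$

Normalize the directions by $u_k=d_k/D_k$, so that $g_k^Tu_k=-1$. Since $\beta_k^{CD}d_{k-1}=\|g_k\|^2u_{k-1}$, the recurrence (2.1) becomes

$$u_k=\rho_ku_{k-1}-b_k\frac{g_k}{\|g_k\|^2},\qquad \rho_k=\frac{\|g_k\|^2}{D_k}\in(0,1], \tag{3.1}$$

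for a scalar $b_k$ whose value is not needed in this section. With $\lambda_k=\alpha_kD_k>0$, the step and the Wolfe conditions read

$$x_{k+1}-x_k=\lambda_ku_k,\qquad c_1\lambda_k\le f(x_k)-f(x_{k+1}),\qquad g_{k+1}^Tu_k\ge-c_2. \tag{3.2}$$

In particular, all iterates lie in $\mathcal L$.

**Lemma 3.2.** *In Algorithm 1, $\|u_k\|^2\le\sum_{j=0}^k\|g_j\|^{-2}$ for every $k$.*

*Proof.* Equality holds for $k=0$. For $k\ge1$, the component of $u_k$ along $g_k$ has length $1/\|g_k\|$, because $g_k^Tu_k=-1$. By (3.1), its component orthogonal to $g_k$ equals that of $\rho_ku_{k-1}$, and so has length at most $\|u_{k-1}\|$. The Pythagorean theorem gives $\|u_k\|^2\le\|g_k\|^{-2}+\|u_{k-1}\|^2$. $\square$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies*

$$\min_{0\le j\le k}\|g_j\|^2\le\frac{L\,(f(x_0)-f_*)}{c_1(1-c_2)\log(k+2)}\qquad(k\ge0).$$

*In particular, (1.5) holds for NTTCD and MNTTCD, with standard or strong Wolfe steps.*

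*Proof.* Let $\epsilon=\min_{j\le k}\|g_j\|$. For $j\le k$, (3.2), Assumption 3.2 and Lemma 3.2 give

$$1-c_2\le(g_{j+1}-g_j)^Tu_j\le L\lambda_j\|u_j\|^2\le\frac{L}{c_1}\big(f(x_j)-f(x_{j+1})\big)\frac{j+1}{\epsilon^2}. \tag{3.3}$$

Divide by $j+1$, sum over $0\le j\le k$, and use $\sum_{j=0}^k\frac1{j+1}\ge\log(k+2)$. This proves the bound. Since no $g_k$ vanishes, (1.5) follows. $\square$

This completes the proof of Theorems 3.1 and 3.2 of [1]. The first two inequalities in (3.3) are the usual estimate behind Zoutendijk's condition [13, 15]. The logarithmic rate is implicit in the earlier proofs.

## 4 Convergence without Lipschitz continuity

Lipschitz continuity entered only in (3.3), where it forces each step to make progress. Without it, we can still force progress over each block of steps between consecutive squares. The argument compares linear growth of an inner product with square-root growth of a norm, an idea familiar from Novikoff's analysis of the perceptron [11].

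Li, Ni and Zhang [7] avoid the Lipschitz assumption for a different method, by truncating $\beta_k$ to enforce an angle condition. Here the algorithm is unchanged. We are not aware of an earlier statement of the following result.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and that $g$ is uniformly continuous on $\mathcal L$. Then Algorithm 1 satisfies (1.5). Both hypotheses hold whenever $f$ is continuously differentiable and $\mathcal L$ is bounded.*

*Proof.* The last sentence follows from compactness of $\mathcal L$.

If (1.5) fails, there is $\epsilon>0$ with $\|g_j\|\ge\epsilon$ for all $j$. Lemma 3.2 then gives $\|u_j\|\le\sqrt{j+1}/\epsilon$. Put $\gamma=(1-c_2)/2$. Fix an integer $i\ge0$, and let $k=i^2$, $m=i^2+2i$ and $h=g_{m+1}$. We claim that

$$\|h-g_j\|>\gamma\epsilon\quad\text{for some } j \text{ with } k\le j\le m. \tag{4.1}$$

Suppose not. Then $h^Tg_j\ge(1-\gamma)\|g_j\|^2$ for $k\le j\le m$. For $j\ge1$, taking the inner product of (3.1) with $g_j$ and using (3.2) gives

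$$b_j=1+\rho_jg_j^Tu_{j-1}\ge1-c_2\rho_j>0.$$

Define $q_j=c_2+h^Tu_j$. For $k<j\le m$, (3.1) yields

$$q_j\le c_2+\rho_j(q_{j-1}-c_2)-(1-\gamma)(1-c_2\rho_j)\le\rho_jq_{j-1}-\gamma.$$

If $q_j\ge0$, this forces $q_{j-1}>0$, and hence $q_{j-1}\ge\rho_jq_{j-1}\ge q_j+\gamma$. Now $q_m\ge0$ by (3.2), so backward induction gives $q_k\ge2i\gamma$. On the other hand,

$$q_k=-2\gamma+(h-g_k)^Tu_k\le\gamma\big(\sqrt{i^2+1}-2\big)<2i\gamma.$$

This contradiction proves (4.1).

By uniform continuity there is $r>0$, independent of $i$, such that the index in (4.1) satisfies $\|x_{m+1}-x_j\|\ge r$. The triangle inequality and (3.2) then give

$$r\le\sum_{l=k}^m\lambda_l\|u_l\|\le\frac{i+1}{c_1\epsilon}\big(f(x_{i^2})-f(x_{(i+1)^2})\big).$$

Dividing by $i+1$ and summing over $i$ contradicts Assumption 3.1. $\square$

**Remark 4.1.** Theorems 3.1 and 4.1 also hold, under the same hypotheses, for the DY method with steps satisfying (1.4). Indeed, if $D_{k-1}>0$, then $d_{k-1}^Ty_{k-1}\ge(1-c_2)D_{k-1}>0$, and so, as observed in [4],

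$$D_k=\beta_k^{DY}\big(d_{k-1}^Ty_{k-1}-g_k^Td_{k-1}\big)=\beta_k^{DY}D_{k-1}>0.$$

Thus the recurrence in (3.1) holds with $\rho_k=1$, and the rest of both proofs is unchanged.

## 5 Conclusion

Once NTTCD and MNTTCD are known to give sufficient descent, their third term plays no part in the bound on the directions, because it is parallel to the gradient. The convergence theorem of [1] then follows from the Pythagorean theorem and the single chain (3.3). With standard Wolfe steps and an objective that is bounded below, uniform continuity of the gradient on the level set is already enough for $\liminf\|g_k\|=0$.

## References

[1] L. Arman, Y. Xu, M. R. Bayat and L. Long, Solving unconstrained optimization problems with some three-term conjugate gradient methods, Tamkang Journal of Mathematics. **54(2)**, 139–154 (2023).

[2] E. M. L. Beale, A derivation of conjugate gradients, in: F. A. Lootsma (ed.), Numerical Methods for Nonlinear Optimization, Academic Press, London. 39–43 (1972).

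[3] W. Cheng, A two-term PRP-based descent method, Numerical Functional Analysis and Optimization. **28**, 1217–1230 (2007).

[4] Y. H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM Journal on Optimization. **10**, 177–182 (1999).

[5] R. Fletcher, Practical Methods of Optimization, Wiley, New York, 1987.

[6] R. Fletcher and C. Reeves, Function minimization by conjugate gradients, Computer Journal. **7(2)**, 149–154 (1964).

[7] B. Li, T. Ni and Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930 (2022).

[8] L. R. Lucambio Pérez and L. F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617 (2026).

[9] L. Lukšan, C. Matonoha and J. Vlček, Computational experience with modified conjugate gradient methods for unconstrained optimization, Technical Report 1038, Institute of Computer Science, Academy of Sciences of the Czech Republic (2008).

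[10] Y. Narushima, H. Yabe and J. A. Ford, A three-term conjugate gradient method with sufficient descent property for unconstrained optimization, SIAM Journal on Optimization. **21**, 212–230 (2011).

[11] A. B. J. Novikoff, On convergence proofs on perceptrons, Proceedings of the Symposium on the Mathematical Theory of Automata. **12**, 615–622 (1962).

[12] M. J. D. Powell, Restart procedures for the conjugate gradient method, Mathematical Programming. **12**, 241–254 (1977).

[13] P. Wolfe, Convergence conditions for ascent methods, SIAM Review. **11**, 226–235 (1969).

[14] L. Zhang, W. Zhou and D. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search, Numerische Mathematik. **104**, 561–572 (2006).

[15] G. Zoutendijk, Nonlinear programming, computational methods, in: J. Abadie (ed.), Integer and Nonlinear Programming, North-Holland, Amsterdam. 37–86 (1970).
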